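# Approximating Leaf Setup Time in Radiation Therapy Below 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract**

In radiation therapy a multileaf collimator delivers each row of an intensity matrix as a sum of interval vectors. When the rows are independent, minimizing the leaf setup time amounts to minimizing the number of interval vectors in each row. Bansal, Coppersmith and Schieber gave a $\frac{24}{13}\approx1.846$ approximation algorithm for this problem. Combining their framework with later results on unsplittable flow gives $\frac32$. We go below this bound with a polynomial time $1.49998$ approximation algorithm for arbitrary rows. For unimodal rows and every fixed $\epsilon>0$ we obtain $\frac76+\epsilon$, improving on the best known ratio of $\frac65+\epsilon$. We also obtain $\frac{33}{28}+\epsilon$ when the number of local minima is at most a small fraction, depending on $\epsilon$, of the number of places where the row changes value.

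## 1 Introduction

In intensity modulated radiation therapy, the dose prescribed for one beam direction is a matrix of nonnegative integers. The beam is shaped by a multileaf collimator, which has a pair of leaves for each row. A pair of leaves exposes one interval of its row at a time, and each repositioning lengthens the treatment. When the pairs move independently and are set separately, the resulting *leaf setup time* can be minimized row by row.

This leads to the following combinatorial problem. An *interval vector* has one positive integer value on a set of consecutive positions and is zero elsewhere. Given a vector $A$ of nonnegative integers, we seek the smallest number $Opt$ of interval vectors that sum to $A$. Pad $A$ with a zero at each end. Let $z$ be the number of places where its value changes, and let $\mu$ be the number of *local minima*, that is, decreases for which the next change is an increase. The vector is *unimodal* if $\mu=0$.

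**Results.** All our algorithms run in time polynomial in the binary size of the input, for fixed $\epsilon>0$.

1. For arbitrary vectors we give a $1.49998$ approximation algorithm (Theorem 12). This is the main result.
2. For unimodal vectors we give a $\frac76+\epsilon$ approximation algorithm (Theorem 6).
3. We find a solution of size at most $(\frac{33}{28}+\epsilon)Opt+C_\epsilon\mu$, where $C_\epsilon$ depends only on $\epsilon$ (Theorem 7). For $\mu=o(z)$ this gives ratios arbitrarily close to $\frac{33}{28}\approx1.179$.

The step from $\frac{24}{13}$ to $\frac32$ is a short consequence of known results, so we regard $\frac32$ as the bound to beat. It is the limit of algorithms that gain only by matching an increase of $A$ with an equal decrease. To pass it we must select groups of three changes, and such a group helps only if both of its interval vectors fit under $A$. Our margin below $\frac32$ is small. We have not optimized the constants, and the algorithms are not meant to be practical.

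**Prior work.** Bansal, Coppersmith and Schieber [3] (see also the journal version [4]) proved that the problem is APX-hard and related it to a partition problem. They obtained the ratios $\frac{24}{13}$ in general, $\frac97$ for unimodal vectors, $3/(2-\delta)$ for $\mu\le\delta z$, and about $1.391$ for $\mu=o(z/\log z)$. The general algorithm is a subroutine for multileaf setup time in [6], and we know of no published improvement of it. Karloff, Korn, Makarychev and Rabani [10] obtained $\frac{23}{18}+\epsilon$ when negative heights are allowed. The unimodal case is equivalent to pure fixed charge transportation with uniform costs, for which Chen, Li and Liang [7] obtained $\frac65+\epsilon$. Theorem 6 improves that result as well.

We use the approximation scheme of Grandoni, Mömke and Wiese [8] for unsplittable flow on a path as a black box. Our local searches follow the set packing algorithms of Hurkens and Schrijver [9] and of Arkin and Hassin [1]. Their analysis borrows the computation tree argument used for message passing, as in [5]. Prices that grow with the load are a standard tool in routing [2].

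Section 2 collects the facts we need from earlier work. Section 3 presents the algorithms, starting with the unimodal case. Section 4 lists open problems.

## 2 Setup time and vector partition

No interval vector in a solution covers a zero entry, so we may split the input at its zeros and treat the pieces separately. We may also merge equal consecutive entries. The input is then given by nonzero integers $d_1,\dots,d_z$ that sum to zero, with
$$A(p)=d_1+\dots+d_p>0\qquad\text{at the positions }p=1,\dots,z-1 .$$
We call the indices $1,\dots,z$ *ticks*. Tick $i$ is an *uptick* if $d_i>0$ and a *downtick* otherwise. The interval vector $(i,j,h)$ has height $h$, has *ends* $i<j$, and *covers* the positions $i,\dots,j-1$. The set of local minima is $M=\{p:d_p<0<d_{p+1}\}$.

For a set $e$ of ticks let $A_e(p)=\sum_{i\in e,\,i\le p}d_i$. A nonempty set $e$ is a *part* if $A_e\ge0$ and $\sum_{i\in e}d_i=0$. These are the Prefix Positive Zero Sum vectors of [3]. Parts of sizes two and three are *pairs* and *triples*.

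**Theorem 1 ([3], Theorem 1 and Lemma 3)** *$Opt$ equals $z$ minus the maximum number of parts in a partition of the ticks into parts. For every part $e$, one can write $A_e$ in polynomial time as a sum of at most $|e|-1$ interval vectors.*

Throughout, $O$ is a fixed maximum partition. Thus
$$\sum_{o\in O}A_o=A,\qquad Opt=\sum_{o\in O}(|o|-1)\ge z/2 .$$

A *packing* is a family $S$ of disjoint parts such that $A_S:=\sum_{e\in S}A_e\le A$. The ticks that a packing leaves uncovered, if any, form a part. Hence a packing $S$ yields a solution of size at most $z-|S|$, and our aim is to find a large packing.

The next two lemmas are versions of Lemmas 10 and 7 of [3]. We prove them in the form we need.

**Lemma 2** *A family $S$ of disjoint parts is a packing if $A_S(p)\le A(p)$ for all $p\in M$.*

**Proof**: The vector $A-A_S$ is the prefix sum of the uncovered ticks, and it vanishes at $0$ and $z$. It does not decrease along a run of upticks and does not increase along a run of downticks. So its minimum is attained in $M\cup\{0,z\}$. □

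A *match* of an integer vector $d'$ is an interval vector $(i,j,h)$ with $d'_i=h=-d'_j$. Interval vectors are *independent* if no two share an end.

**Lemma 3** *Given $d'$, one can compute in polynomial time an independent family $R(d')$ of matches with the following property. For every independent family $F$ of matches, some $|F|$ members of $R(d')$ have a sum that is entrywise at most the sum of $F$.*

**Proof**: Treat each height $h$ separately, and consider only the ticks of value $\pm h$. If no positive tick precedes a negative one, there is no match. Otherwise take a positive tick $i$ that is followed immediately by a negative tick $j$. Put $(i,j,h)$ in $R(d')$, delete both ticks, and repeat.

Suppose $F$ does not contain $(i,j,h)$. If it uses exactly one of $i$ and $j$, shorten that match to $(i,j,h)$. If it contains $(i,j',h)$ and $(i',j,h)$, then $i'<i<j<j'$, and we replace these by $(i,j,h)$ and $(i',j',h)$. Neither change increases the sum. Now $F$ either contains $(i,j,h)$ or avoids both ticks, and induction applies. □

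The following is the unit profit case of the approximation scheme for unsplittable flow on a path.

**Theorem 4 ([8])** *Fix $\epsilon>0$. Given a nonnegative vector $A$ and a list of interval vectors, one can find in polynomial time a sublist whose sum is at most $A$ and whose size is at least $1-\epsilon$ times the largest possible.*

## 3 Approximating the minimum setup time

Our first two algorithms use local search, and we begin with a certificate for local optima. Let $S$ and $O'$ be two families, each consisting of disjoint sets of size at most six. A set that occurs in both families is treated as two objects. For $o\in O'$ let $N(o)$ be the family of members of $S$ that meet $o$, and let $N(P)=\bigcup_{o\in P}N(o)$. Weights extend to families by summation.

**Lemma 5** *Let $T$ be a positive integer and $L=25^T$. Let $w$ be a real weight function on $S$ and $O'$ that is nonnegative on $S$. Suppose that $w(P)\le w(N(P))$ for all $P\subseteq O'$ with $|P|\le L$. Then there are numbers $u(o)\ge0$ and $0\le\sigma(s)\le w(s)$ such that*
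$$\sum_{o\in O'}u(o)+\sum_{s\in S}\sigma(s)\le(1+1/T)\,w(S),\tag{1}$$
*and, for every $o\in O'$,*
$$w(o)-u(o)\le\sigma_2+\dots+\sigma_j,\tag{2}$$
*where $\sigma_1\ge\dots\ge\sigma_j$ are the values of $\sigma$ on $N(o)$. If $w$ is integral, so are $u$ and $\sigma$.*

**Proof**: For $s\in N(o)$ put $x^0_{os}=0$ and
$$x^{t+1}_{os}=\max\Big\{0,\;w(o)-\sum_{s'\in N(o)\setminus\{s\}}\Big(w(s')-\sum_{o'\ne o}x^t_{o's'}\Big)\Big\}.$$
By induction these numbers are nondecreasing in $t$. Let $\sigma^t(s)=w(s)-\sum_ox^t_{os}$. We claim that $\sigma^t(s)\ge0$ for $t\le T$.

Expand $\sigma^t(s)$ by applying the recursion to every positive $x$ term and dropping the zero terms. This gives a tree rooted at $s$ whose nodes are labelled alternately by members of $S$ and $O'$. If $k(\cdot)$ counts the occurrences of a label, then
$$\sigma^t(s)=\sum_{s'\in S}k(s')w(s')-\sum_{o\in O'}k(o)w(o).$$
A node labelled $o$ has a neighbor labelled $s'$ for every $s'\in N(o)$, and the neighbors of any node have distinct labels. Hence $k(s')\ge k(o)$ whenever $s'\in N(o)$.

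For $i\ge1$ let $P_i=\{o:k(o)\ge i\}$ and $Q_i=\{s':k(s')\ge i\}$. Then $N(P_i)\subseteq Q_i$ and $|P_i|\le6(1+25+\dots+25^{t-1})\le L$. Therefore $\sigma^t(s)=\sum_i(w(Q_i)-w(P_i))\ge0$, as claimed.

It follows that $\sum x^T_{os}\le w(S)$. So some $t<T$ satisfies $\sum(x^{t+1}_{os}-x^t_{os})\le w(S)/T$. Take $\sigma=\sigma^t$ and $u(o)=\sum_sx^{t+1}_{os}$. This gives (1). For any $s\in N(o)$ the recursion gives
$$w(o)\le x^{t+1}_{os}+\sum_{s'\in N(o)\setminus\{s\}}\big(\sigma(s')+x^t_{os'}\big)\le u(o)+\sum_{s'\in N(o)\setminus\{s\}}\sigma(s').$$
Choosing $s$ with the largest $\sigma(s)$ proves (2). If $N(o)$ is empty, then $w(o)\le0$ by hypothesis. □

### 3.1 Unimodal input vectors

In a unimodal vector every nonempty set of ticks with sum zero is a part, and every family of disjoint parts is a packing.

As in [7], we first remove pairs. Suppose $d_i=-d_j$. If $i$ and $j$ lie in the same part of $O$, then by maximality that part is $\{i,j\}$. If they lie in different parts, we may replace these parts by $\{i,j\}$ and the rest of their union. So removing $\{i,j\}$ costs one interval vector and lowers $Opt$ by one. We may therefore assume that every part has size at least three.

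The algorithm gives each part $e$ of size at most six the weight $w(e)=6-|e|$. Let $T=\lceil1/\epsilon\rceil$ and $L=25^T$, and start with $S=\emptyset$. Look for a nonempty family $P$ of at most $L$ disjoint parts of size at most six such that $w(P)>w(N(P))$ or $N(P)=\emptyset$. If there is one, replace $N(P)$ by $P$ and repeat. Each step increases $(w(S),|S|)$ lexicographically, so the running time is polynomial.

**Theorem 6** *For every fixed $\epsilon>0$, this is a $\frac76+\epsilon$ approximation algorithm for unimodal input vectors.*

**Proof**: Apply Lemma 5 to the final $S$ and to the family $O'$ of parts of $O$ of size at most six. Every $o\in O'$ has $j=|N(o)|\ge1$. We claim that
$$w(o)-u(o)-(j-1)\le\sum_{s\in N(o)}\frac{\sigma(s)}{|s|}.\tag{3}$$
Since $|s|\ge3$ and $\sigma(s)\le6-|s|$, we have $\sigma(s)/|s|\ge(\sigma(s)-1)/2$. There are three cases.

- If $j=1$ or $j\ge4$, the left side of (3) is at most zero, by (2) and by $w(o)\le3$ respectively.
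- If $j=2$, it is at most $\sigma_2-1\le(\sigma_1-1)/2+(\sigma_2-1)/2$.
- If $j=3$, it is at most $\min\{1,\sigma_2+\sigma_3-2\}$. By integrality this is positive only if $\sigma_1\ge\sigma_2\ge2$, and then the right side is at least one.

Inequality (3) says that $7-|o|\le u(o)+\sum_{s\in N(o)}(1+\sigma(s)/|s|)$. Each $s$ meets at most $|s|$ parts of $O$, and parts outside $O'$ have $7-|o|\le0$. Summing and using (1),
$$\sum_{o\in O}(7-|o|)\le\sum_{s\in S}|s|+(1+1/T)w(S)\le(6+3/T)|S|.$$
Consequently
$$z-|S|\le\sum_{o\in O}\Big(|o|-\frac{7-|o|}6\Big)+\frac{|S|}{2T}\le\Big(\frac76+\epsilon\Big)Opt.\qquad\square$$

### 3.2 Input vectors with few local minima

We now enforce the constraints of Lemma 2 with a logarithmic barrier. Let
$$T=\lceil1/\epsilon\rceil,\qquad\eta=1/T,\qquad L=25^T,\qquad\beta=(336L)^2T,$$
and let $\omega(e)=33-5|e|$. For a packing $S$ define
$$r(p)=A(p)+1-A_S(p),\qquad\Phi(S)=\omega(S)+\beta\sum_{p\in M}\ln r(p).$$
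A *swap* removes at most $6L$ members of $S$ and inserts at most $L$ parts of size at most six, so that the result is a packing.

The algorithm starts with $S=\emptyset$. It estimates the change in $\Phi$ caused by each swap to within $\eta/4$, and performs a swap whenever its estimate is at least $3\eta/4$. Each step gains at least $\eta/2$, and $\Phi(S)-\Phi(\emptyset)\le23z$, so the running time is polynomial. At the end no swap gains more than $\eta$.

**Theorem 7** *For every fixed $\epsilon>0$, this algorithm gives a solution of size at most $(\frac{33}{28}+\epsilon)Opt+\beta\mu/28$.*

**Proof**: Let $S$ and $r$ be as at termination. Define the price and the net value of a part by
$$c(e)=\beta\sum_{p\in M}\frac{A_e(p)}{r(p)},\qquad v(e)=\omega(e)-c(e).$$
Since $A\le A_S+r$, we have
$$c(O)\le c(S)+\beta\mu.\tag{4}$$
Removing $s\in S$ gains at least $-\omega(s)+\beta\ln(1+c(s)/\beta)$. Hence $c(s)\le\beta(e^{24/\beta}-1)\le48$. Let $O'=\{o\in O:v(o)\ge0\}$. Its members have size at most six and price at most $23$.

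Take $P\subseteq O'$ with $|P|\le L$, and take $Q$ with $N(P)\subseteq Q\subseteq S$ and $|Q|\le6L$. Replacing $Q$ by $P$ multiplies $r(p)$ by $1+\xi_p$, where $\xi_p=(A_Q(p)-A_P(p))/r(p)$. The price bounds give
$$\sum_{p\in M}|\xi_p|\le336L/\beta\le1/2 .$$
The new values of $r$ on $M$ are thus positive integers, so by Lemma 2 this replacement is a swap. Since $\ln(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le1/2$, it gains at least $v(P)-v(Q)-\eta$. Therefore
$$v(P)\le v(Q)+2\eta .$$
In particular, $v(s)\ge-2\eta$ for $s\in S$. We can now apply Lemma 5 with $w(s)=\max\{0,v(s)\}$ on $S$ and $w(o)=v(o)-2\eta$ on $O'$. Note that $\sigma(s)\le\omega(s)$ and $w(S)\le v(S)+2\eta|S|$.

Let $\pi(s)=5+(\sigma(s)-5)/|s|$, which is positive. We claim that for every $o\in O'$,
$$w(o)-u(o)\le\sum_{s\in N(o)}\pi(s).\tag{5}$$
Call $s$ *heavy* if $\sigma(s)>5$. A set that is not heavy has $\pi(s)\ge\sigma(s)$. A heavy set has size $2,3,4$ or $5$, with $\sigma(s)$ at most $23,18,13$ or $8$ respectively. In each case $\pi(s)\ge\sigma(s)/2$ and $\pi(s)>5$.

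If $N(o)$ has at most two heavy members, (5) now follows from (2). If it has at least three and $|o|\ge4$, then (5) follows from $w(o)\le13$. It remains to consider a triple $o$ with three heavy neighbors. Here it suffices to show that the right side of (5) is at least $\min\{18,\sigma_2+\sigma_3\}$.

Put $\varphi(x)=6+\min\{(x-9)/4,(x-9)/2\}$. Every heavy $s$ satisfies $\pi(s)\ge\varphi(\sigma(s))$. Indeed, for $|s|\le4$ we have $\pi(s)\ge6+(\sigma(s)-9)/4$, and for $|s|=5$ the bound $\sigma(s)\le8$ gives $\pi(s)\ge6+(\sigma(s)-9)/2$. So the right side of (5) is at least $2\varphi(\sigma_2)+\varphi(\sigma_3)$. This quantity is

- at least $18$ if $\sigma_3\ge9$;
- equal to $9+(\sigma_2+\sigma_3)/2$ if $\sigma_2\ge9>\sigma_3$;
- at least $\sigma_2+\sigma_3$ if $\sigma_2<9$.

This proves (5).

Sum (5) over $O'$. Using $|s|\pi(s)=28-\omega(s)+\sigma(s)$ and (1), we get
$$w(O')\le28|S|-\omega(S)+(1+\eta)w(S)\le28|S|-c(S)+25\eta|S|.$$
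Both $|S|$ and $|O'|$ are at most $z/2\le Opt$. With (4) we obtain
$$\omega(O)\le v(O')+c(O)\le28|S|+27\eta\,Opt+\beta\mu.$$
The theorem follows because $z-\omega(O)/28=\frac{33}{28}Opt$. □

### 3.3 Arbitrary input vectors

Suppose that $O$ has $n_2$ pairs and $n_3$ triples, and that $y$ ticks lie in its larger parts. Then $z=2n_2+3n_3+y$ and $Opt\ge n_2+2n_3+3y/4$. Hence
$$z\le\tfrac32Opt+\tfrac12n_2-\tfrac18y.\tag{6}$$

The algorithm computes four packings and uses the largest. The first consists of pairs, the second of short triples, and the third of triples that leave some room for others. If all three are small and $O$ has many triples, then most of these triples nearly fill $A$ somewhere. We show that in this situation one of their two interval vectors can usually be read off the input. The other can then be found by Theorem 4, and this gives the fourth packing.

#### 3.3.1 Pairs and local triples

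Apply Theorem 4 with $\epsilon=0.001$ to $A$ and the list $R(d)$. By Lemma 3 this gives a packing $S_1$ of pairs with
$$|S_1|\ge0.999\,n_2.\tag{7}$$
Inequalities (6) and (7) already give the ratio $\frac32$.

If $z<336^2$, we solve the problem by exhaustive search. Otherwise we divide the ticks into $b\le z/336$ consecutive *blocks*, each of size $336$ or $337$. Position $p$ belongs to the block of tick $p$. Let $m_B>0$ be the minimum of $A$ over the positions of block $B$.

A triple is *local* if it lies in one block. Let $t_\ell$ be the number of local triples in $O$. In each block we find a largest packing of local triples by exhaustive search. Local triples from different blocks cover disjoint positions, so the union $S_2$ of these packings is a packing, and
$$|S_2|\ge t_\ell.\tag{8}$$

#### 3.3.2 Safe triples

A nonlocal triple $e$ is *safe* if $A(p)-A_e(p)\ge m_B/4$ for every block $B$ and every position $p$ of $B$. Let $t_s$ be the number of safe triples in $O$.

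**Lemma 8** *One can find in polynomial time a packing $S_3$ with $t_s\le1027|S_3|+8b$.*

**Proof**: If a triple $e$ has no tick in $B$, then $A_e$ is constant on the positions of $B$. Let $\tau_e(B)$ be this constant, and put $\tau_e(B)=0$ if $e$ has a tick in $B$.

We maintain a family $S$ of safe triples such that each block meets at most one member, and
$$r_B:=m_B/4-\sum_{e\in S}\tau_e(B)>0\qquad\text{for all }B.$$
Such a family is a packing, since the member that meets $B$, if there is one, leaves room $m_B/4$ for the others.

Define the current price of $e$ as $c(e)=\sum_B\tau_e(B)/r_B$. Starting from $S=\emptyset$, apply the following rules as long as possible.

- Insert a safe triple $e$ if $c(e)\le1/2$ and no block meets both $e$ and a member of $S$.
- Delete a member $e$ if $c(e)>2$.

Both rules preserve the invariants. An insertion multiplies $\prod_Br_B$ by at least $1-c(e)\ge1/2$. A deletion multiplies it by at least $1+c(e)>3$. The product never exceeds its initial value. So after $I$ insertions and $D$ deletions we have $3^D\le2^I\le2^{D+z}$, and the process stops after $O(z)$ steps. Let $S_3$ be the final family.

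At most $3\cdot337\,|S_3|$ triples of $O$ share a block with a member of $S_3$. Every other safe triple of $O$ has price greater than $1/2$. The triples of $O$ satisfy $\sum_e\tau_e(B)\le m_B$, so their total price is at most
$$\sum_B\frac{m_B}{r_B}=4b+4\sum_{e\in S_3}c(e)\le4b+8|S_3|.$$
Thus $t_s\le1011|S_3|+8b+16|S_3|$. □

#### 3.3.3 The remaining triples

The signs of a triple, read from left to right, are $(+,-,-)$ or $(+,+,-)$. Its *center* is the tick whose sign occurs once. The middle tick is its *near leaf*, and the third tick is its *far leaf*. The vector $A_e$ is the sum of two nested interval vectors. The *inner* one joins the center to the near leaf, and the *outer* one joins the center to the far leaf. The interval vector ending at a leaf $i$ has height $|d_i|$. On the positions covered by the inner one, $A_e$ equals the absolute value of $d$ at the center, which is the largest of the three absolute values.

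A *plug* in a block $B$ is an interval vector $(i,j,h)$ such that

- $i,j\in B$, $d_i>0>d_j$ and $h=\min\{d_i,-d_j\}$; and
- it covers a position $p$ with $A(p)-h<m_B/2$.

We call such a position $p$ a *pinch* of the plug. Every plug in $B$ has height greater than $m_B/2$. We will use the following immediate fact several times.

> $(*)$ Let $p$ be a pinch of a plug of height $h$ in $B$. If $e\in O$ has $A_e(p)\ge h$, then the other parts of $O$ contribute less than $m_B/2$ in total at $p$.

A nonlocal triple of $O$ is *good* if its inner interval vector is a plug. We call these plugs *true* and all other plugs *false*. Let $g$ be the number of good triples, and let $t=n_3-t_\ell-g$ be the number of other nonlocal triples of $O$.

**Lemma 9** *(a) $t\le t_s+2b$. (b) At most $2b$ far leaves of nonlocal triples of $O$ are ends of plugs.*

**Proof**: (a) Let $e\in O$ be a nonlocal triple that is neither safe nor good. Choose a block $B$ and a position $p$ of $B$ with $A(p)-A_e(p)<m_B/4$. Let $\lambda$ be the total height of the interval vectors of $e$ that cover $p$ and have an end outside $B$.

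Suppose $\lambda<m_B/4$. Then $A_e(p)-\lambda>A(p)-m_B/2>0$. The outer interval vector has an end outside $B$. So the inner one has both ends in $B$, covers $p$, and has height $A_e(p)-\lambda$. It is then a plug, a contradiction.

Hence $\lambda\ge m_B/4$. The interval vectors counted in $\lambda$ are nested, so they leave $B$ on a common side. Assign $e$ to that side of $B$.

Suppose distinct triples $e$ and $e'$ are assigned to the left side of $B$, with chosen positions $p\le p'$. Then $A(p)-A_e(p)\ge A_{e'}(p)\ge m_B/4$, contrary to the choice of $p$. The right side is symmetric. Thus at most $2b$ triples are assigned.

(b) Suppose two upticks $i<i'$ of a block $B$ are ends of plugs and are the far leaves of nonlocal triples $e,e'\in O$. Both outer interval vectors extend beyond the right end of $B$. Let $p$ be a pinch of a plug of height $h$ that starts at $i'$. Then $A_{e'}(p)\ge d_{i'}\ge h$ and $A_e(p)\ge d_i>m_B/2$, contradicting $(*)$. So each block has at most one such uptick and, symmetrically, at most one such downtick. □

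Let $C$ be the family of *minimal* plugs, meaning those whose interval contains the interval of no other plug. This family can be computed without knowing $O$. Two plugs with a common end are nested, so $C$ is independent. Suppose $C$ has $k$ true and $f$ false members. The next lemma bounds the difference between $C$ and the family of true plugs.

**Lemma 10** $f+(g-k)\le2(2n_2+y+3t_\ell+2t+2b)$.

**Proof**: Call an end of a member of $C$ *stray* if it is not an end of a true plug. A stray end is one of the following:

- a tick of a pair, a local triple, or a part of size at least four in $O$;
- the center or near leaf of one of the $t$ nonlocal triples that are not good;
- the far leaf of a nonlocal triple of $O$.

By Lemma 9(b) there are at most $2n_2+y+3t_\ell+2t+2b$ stray ends.

By $(*)$, no true plug covers a pinch of another. Hence true plugs are not nested. Also, no position is covered by three of them, since among three intervals with a common position one lies in the union of the other two.

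A true plug outside $C$ contains a member of $C$, which must therefore be false. Charge the true plug to this member, and charge every false member of $C$ once more for itself. The total charge is $f+(g-k)$. We show that each false member $F\in C$ receives at most twice its number of stray ends.

The charge of $F$ is at most three, which settles the case of two stray ends. Otherwise $F$ shares an end $i$ with the true plug of a triple $e$. By minimality of $F$, this true plug contains $F$. At a pinch $p$ of $F$ we then have $A_e(p)\ge|d_i|$, which is at least the height of $F$. By $(*)$ no other true plug contains $F$, so its charge is at most two.

Finally, the other end of $F$ is stray. If it were not, the true plug with that end would also contain $F$. It would then be the plug of $e$, which would share both ends with $F$ and so equal $F$. □

**Lemma 11** *One can find in polynomial time a packing $S_4$ with*
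$$|S_4|\ge n_3-4n_2-2y-7t_\ell-5t_s-16b-0.001z.$$

**Proof**: Obtain $d'$ from $d$ by subtracting $h$ from $d_i$ and adding $h$ to $d_j$ for every $(i,j,h)\in C$. Each member of $C$ then has an end at which $d'$ is zero. Apply Theorem 4 with $\epsilon=0.001$ to the original vector $A$ and the list consisting of $C$ and $R(d')$. Let $C'\subseteq C$ and $R'\subseteq R(d')$ be the selected interval vectors.

To bound their number, consider the $k$ true plugs in $C$ and the outer interval vectors of their triples. Together these sum to at most $A$. Such an outer interval vector is a match of $d'$ unless its far leaf is an end of a member of $C$. By Lemma 9(b) there are at most $2b$ exceptions. The resulting matches are independent. So by Lemma 3 the list has a feasible sublist of size at least $2k-2b$. Since $2k\le z$,
$$|C'|+|R'|\ge2k-2b-0.001z.$$

Discard each match of $R'$ that shares an end with a member of $C\setminus C'$. A member of $C$ has at most one end where $d'\ne0$, so it shares an end with at most one match of $R'$. Thus at most $|C|-|C'|$ matches are discarded.

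Group each remaining match with the members of $C$ at its ends. All of these members lie in $C'$. Let $e$ be the set of ends of the interval vectors in one group. By the definition of $d'$, these interval vectors sum to $A_e$, so $e$ is a part. Different groups give disjoint parts, and their total is at most $A$. They form a packing $S_4$ with
$$|S_4|\ge|R'|+|C'|-|C|\ge k-f-2b-0.001z.$$
By Lemma 10 and $g=n_3-t_\ell-t$,
$$k-f\ge n_3-4n_2-2y-7t_\ell-5t-4b.$$
Lemma 9(a) completes the proof. □

**Theorem 12** *Using the largest of $S_1,\dots,S_4$ gives a polynomial time $1.49998$ approximation algorithm for the minimum setup time of an arbitrary input vector.*

**Proof**: Let $G$ be the size of the largest packing. Inequality (8) and Lemmas 8 and 11 give
$$n_3\le5143\,G+4n_2+2y+56b+0.001z.$$
Substituting into $z=2n_2+3n_3+y$ yields
$$z\le15429\,G+14n_2+7y+168b+0.003z.$$
We have $168b\le z/2$, and $14n_2\le15G$ by (7). Hence $0.497z\le15444\,G+7y$, and so
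$$z\le31075\,G+15y\le62500\,(0.499\,G+y/8).$$
By (7), $G-n_2/2\ge0.499\,G$. Inequality (6) now gives
$$z-G\le\tfrac32Opt-(0.499\,G+y/8)\le\tfrac32Opt-\frac{z-G}{62500}.$$
The solution therefore has size at most $z-G\le\frac32\cdot\frac{62500}{62501}\,Opt<1.49998\,Opt$. □

## 4 Conclusions and open problems

We have shown that the setup time of a single row can be approximated within a factor strictly below $\frac32$, and within much smaller factors when the row has few local minima.

The gap between these cases remains wide. A major loss in Theorem 12 comes from Lemma 8, which uses at most one triple per block. Can the general ratio be lowered to $\frac43$? We also do not know whether the unimodal ratio $\frac76+\epsilon$ extends to all vectors with $o(z)$ local minima.
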